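# The Smoothed Complexity of the High-Dimensional Lasso Path

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularization path of the Lasso can have exponentially many linear segments, although in practice it has few. Li and Singer explained this with a smoothed analysis for designs with at least as many samples as features. We determine the smoothed complexity in the high-dimensional setting, up to logarithmic factors. Consider $n$ samples and $p\ge 2n$ features of norm at most one, each perturbed by Gaussian noise of norm about $\sigma\le1$. We prove that the entire path has $\tilde O(n/\sigma)$ segments in expectation, where $p$ enters only through logarithms. We also construct designs with $\tilde\Omega(n/\sigma)$ segments for every $\sigma\ge 2^{-n/2}$. For $p\le n/2$ the upper bound becomes $\tilde O(\sqrt{np}/\sigma)$, and it is again tight for a range of noise levels. The upper bounds treat the selected features as support vectors and apply leave-one-out and margin arguments to features instead of samples.

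## 1 Introduction

The Lasso [19] is a standard tool for feature selection, especially when the number of features $p$ far exceeds the number of samples $n$. Its solution is piecewise linear in the regularization constant, and the homotopy method [6, 15] computes all solutions by following this path one segment at a time. The cost of exact model selection is therefore governed by the number of segments.

In practice this number is on the order of $\min(n,p)$ [16]. In the worst case, however, it is $(3^p+1)/2$ [14].

Smoothed analysis [18] addresses such discrepancies by adding a little noise to an adversarial input. Li and Singer [12] showed that for $n\ge p$ and noise level $\sigma$, the path has $O(n^{1.1}(p/\delta\sigma)^6)$ segments with probability $1-\delta$. This leaves two questions open: what happens when $p\gg n$, and what is the true order of growth?

In this paper we answer both. The features of a Lasso problem play the role of the training points of a support vector machine (SVM), and the selected features are its support vectors [10, 24]. A feature enters or leaves the model exactly when the dual path computed *without* it crosses its constraint. We bound the rate of these crossings by the probability of violating the constraint, weighted by the speed of the path. This quantity is a generalization error, and we control it with arguments from the theory of large-margin classifiers.

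We make three contributions. With $m=\min(n,p)$: 1. we prove that the expected number of segments is $\tilde O(m\sqrt n/\sigma)$ for all $n$ and $p$, and $\tilde\Theta(m)$ for a purely Gaussian design; 2. we sharpen the first bound to $\tilde O(\sqrt{mn}/\sigma)$ when $p\ge2n$ or $p\le n/2$; 3. we prove a matching lower bound.

## 2 Notation and Background

We write $\|\cdot\|$ for the Euclidean and operator norms, and $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The design $X\in\mathbb R^{n\times p}$ has columns $x_j$. For $A\subseteq[p]$, the matrix $X_A$ consists of the columns in $A$, and $P_A$ is the orthogonal projection onto their span. The standard normal density is $\varphi$.

**Smoothed model.** An adversary chooses a response $y\ne0$ and a matrix $\bar X$ with $M=\max_j\|\bar x_j\|\le1$. For $\sigma\in(0,1]$ we observe
$$X=\bar X+\nu G,\qquad \nu=\sigma/\sqrt n,$$
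where $G$ has independent standard normal entries. We set
$$m=\min(n,p),\qquad \Lambda=1+\ln(np/\sigma),$$
and a tilde hides powers of $\Lambda$. Rescaling $X$ or $y$ does not change the number of segments.

**Lasso path.** The Lasso minimizes $\frac12\|y-X\beta\|^2+\lambda\|\beta\|_1$. Almost surely, for every subset of the columns, every response and every $\lambda>0$, the solution is unique and continuous in $\lambda$, and the columns in its support $A$ are linearly independent [20]. In particular $|A|\le m$.

We write $s=1/\lambda=e^\tau$ and $\mu=s\beta$. The optimality conditions are
$$\theta=sy-X\mu,\qquad |x_j^\top\theta|\le1\ \text{ for all }j,\qquad x_j^\top\theta=\operatorname{sign}\mu_j\ \text{ for }j\in A. \tag{1}$$
Thus $\theta$ is the projection of $sy$ onto $Q=\{\theta:\|X^\top\theta\|_\infty\le1\}$, and $0<\|\theta\|\le s\|y\|$.

By (1), the vectors $sy$ that produce a given sign pattern of $\beta$ form a convex set. Each pattern therefore occupies an interval of $s$. The intervals of positive length are the *segments*, and their endpoints in $(0,\infty)$ are the *breakpoints*. We denote the number of segments by $S$.

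On a segment, $X_A^\top\theta$ is constant. Hence $\kappa=P_A\theta$ is constant and $\theta=\kappa+s(I-P_A)y$. With a dot for $d/d\tau$, this gives
$$\dot\theta=\theta-\kappa=(I-P_A)\theta,\qquad \|\dot\theta\|\le\|\theta\|,\qquad X_A^\top\dot\theta=0. \tag{2}$$

**Gaussian facts.** We use four standard results.

- (G1) An $a\times b$ standard Gaussian matrix has expected norm at most $\sqrt a+\sqrt b$. Its norm exceeds $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$ [5].
- (G2) A $1$-Lipschitz function of a standard Gaussian vector differs from its median by more than $t$ with probability at most $2e^{-t^2/2}$ [5].
- (G3) The total variation distance between $N(a,\nu^2I)$ and $N(b,\nu^2I)$ is at most $\|a-b\|/(2\nu)$, by Pinsker's inequality.
- (G4) Let $f$ be a Gaussian process on an interval, with $C^1$ paths and positive variance, and let $p_\tau$ be the density of $f(\tau)$. The expected number of solutions of $f(\tau)=c$ is $\int p_\tau(c)\,\mathbb E\big[|\dot f(\tau)|\,\big|\,f(\tau)=c\big]\,d\tau$. This is Rice's formula [1, Theorem 3.2].

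## 3 Counting Breakpoints with Support Vectors

In this section we prove the following upper bounds. We assume $\|y\|=1$.

**Theorem 1.** *For all $n,p,\bar X,y$ and $\sigma\in(0,1]$,*
$$\mathbb E S\lesssim \Lambda^{3/2}\,\frac{Mm\sqrt n}{\sigma}+\Lambda^2m. \tag{3}$$
*If $p\ge2n$ or $p\le n/2$, then*
$$\mathbb E S\lesssim \Lambda^{5/2}\,\frac{\sqrt{mn}}{\sigma}. \tag{4}$$

We first bound the expected number of breakpoints per unit of $\tau$. We then show that only an interval of length $O(\Lambda)$ matters.

**Deleting features.** Let $\theta^{-J}$ be the dual path after deleting the columns in $J$. It is independent of those columns. At every $\tau$,
$$A\cap J=\emptyset\iff |x_j^\top\theta^{-J}|\le1\ \text{ for all }j\in J,\qquad\text{and in that case }\theta=\theta^{-J}. \tag{5}$$
Indeed, a solution that vanishes on $J$ also solves the smaller problem. Conversely, if the inequalities hold, the solution of the smaller problem padded with zeros satisfies (1).

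For a fixed vector $\theta$, let $q_j(\theta)$ be the probability that a fresh $x\sim N(\bar x_j,\nu^2I)$ has $|x^\top\theta|>1$. From (5) we obtain the leave-one-out identity
$$\sum_j\mathbb E\,q_j(\theta^{-j})=\mathbb E|A|\le m. \tag{6}$$

At a breakpoint, some $\beta_j$ is zero but does not vanish on a neighborhood. By (5) and continuity, $|x_j^\top\theta^{-j}|=1$ there. Therefore
$$S\le1+\sum_j\#\{\tau:\ |x_j^\top\theta^{-j}(\tau)|=1\}. \tag{7}$$
Since $x_j^\top\theta^{-j}(\tau)$ has a density, a fixed $\tau$ is almost surely not a breakpoint. The same holds for every subset of the columns.

**Crossing rate.** Fix $j$ and condition on all other columns. In this paragraph and the next, $\theta$ and $\kappa$ refer to the path without $j$. Define
$$\eta=\frac1{\nu\|\theta\|},\qquad z_\pm=\eta\,(1\mp\bar x_j^\top\theta).$$
The density of $x_j^\top\theta$ at $\pm1$ is $\eta\varphi(z_\pm)$. We apply (G4) on each segment and obtain from (7)
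$$\mathbb ES\le1+\int_{-\infty}^\infty\sum_j\mathbb E\,r_j\,d\tau, \tag{8}$$
where
$$r_j=r_j^++r_j^-,\qquad r_j^\pm=\eta\,\varphi(z_\pm)\,\mathbb E\big[|x_j^\top\dot\theta|\ \big|\ x_j^\top\theta=\pm1\big].$$

Under this conditioning, the noise in $x_j$ has component $\pm\nu z_\pm$ along $\theta$, and its orthogonal part is unchanged. For any vector $b$, the conditional mean of $|x_j^\top b|$ is thus at most $|\bar x_j^\top b|+\nu\|b\|(|z_\pm|+1)$. Taking $b=\dot\theta$ and using (2) gives
$$r_j^\pm\le\varphi(z_\pm)\left(\frac{|\bar x_j^\top\dot\theta|}{\nu\|\theta\|}+|z_\pm|+1\right). \tag{9}$$
Alternatively, we can write $x_j^\top\dot\theta=\pm1-x_j^\top\kappa$ and take $b=\kappa$, which gives
$$r_j^\pm\le\eta\,\varphi(z_\pm)\Big(1+|\bar x_j^\top\kappa|+\nu\|\kappa\|(|z_\pm|+1)\Big). \tag{10}$$
In particular, (9) shows that $r_j\lesssim1/\nu$ always.

**From densities to probabilities.** Let $L=2\sqrt\Lambda$, $q=q_j(\theta)$ and $z\in\{z_+,z_-\}$. If $|z|>L$, the right side of (9) is at most $\varphi(L)(1/\nu+L+1)\le1/p$. All such terms together contribute at most $2$ to $\sum_jr_j$.

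If $|z|\le L$, then $\varphi(t)\ge e^{-3/2}\varphi(z)\ge\varphi(z)/5$ whenever $|t-z|\le1/L$. Now $q$ is at least the standard Gaussian measure of $[z,\infty)$, and $1-q$ equals that of $[z-2\eta,z]$. Since $q(1-q)\ge\frac12\min(q,1-q)$, we obtain
$$\varphi(z)\le5Lq,\qquad \min(\eta,1)\,\varphi(z)\le10L\,q(1-q). \tag{11}$$
The first inequality, together with (9), (2) and (6), yields for every $\tau$
$$\sum_j\mathbb E\,r_j\lesssim Lm\,(M/\nu+L). \tag{12}$$
This is the rate needed for (3). The next three paragraphs save a factor of about $\sqrt m$.

**A margin bound.** We return to the path with all features and fix $\tau$. By (2), its velocity is orthogonal to the selected features. We show that any such vector is also nearly orthogonal to the features that were likely to be selected.

Precisely, let $v$ be any function of $X$ with
$$\|v\|\le1,\qquad |x_i^\top v|\le\nu\ \text{ for all }i\in A. \tag{13}$$
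With $\ell=\ln(3p)$, we claim that
$$\mathbb E\sum_{j\notin A}q_j(\theta)\,|\bar x_j^\top v|\lesssim\ell\sqrt m. \tag{14}$$

Write $q(J)=\sum_{j\in J}q_j(\theta)$. Fix a set $J$ and condition on the columns outside it. By (5), the event $A\cap J=\emptyset$ has probability $\prod_{j\in J}(1-q_j(\theta^{-J}))$, and $\theta=\theta^{-J}$ on this event. Since $(1-t)e^t\le1$,
$$\mathbb E\big[\mathbf 1\{A\cap J=\emptyset\}\,e^{q(J)}\big]\le1.$$
We apply this to $J\setminus T$ for each possible value $T$ of $J\cap A$ and sum:
$$\mathbb E\exp\big(q(J\setminus A)-\ell\,|J\cap A|\big)\le\sum_{T\subseteq J}e^{-\ell|T|}\le\Big(1+\frac1{3p}\Big)^p\le2. \tag{15}$$

Next we fix $\gamma\in(0,1]$ and approximate $v$ by perceptron updates, as in [23]. Start from $v'=0$. While some $j$ has $|\bar x_j^\top(v-v')|>\gamma$, add $\pm\gamma\bar x_j$ to $v'$, with the sign of this inner product. Each update decreases $\|v-v'\|^2$ by at least $\gamma^2$. The final $v'$ thus belongs to a deterministic set of at most $(2p+1)^{1/\gamma^2}\le e^{\ell/\gamma^2}$ vectors.

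Let $\mathcal J_\gamma$ be the family of sets $\{j:|\bar x_j^\top v'|>2\gamma\}$ defined by these vectors. The member $J$ that corresponds to $v$ satisfies
$$\{j:|\bar x_j^\top v|>3\gamma\}\subseteq J\subseteq\{j:|\bar x_j^\top v|>\gamma\}.$$
Define
$$B=\|\bar X_A^\top v\|^2,\qquad Z_\gamma=\max_{J'\in\mathcal J_\gamma}\big(q(J'\setminus A)-\ell\,|J'\cap A|\big).$$
The second inclusion gives $|J\cap A|\le B/\gamma^2$, and the first then gives
$$q\big(\{j\notin A:|\bar x_j^\top v|>3\gamma\}\big)\le Z_\gamma+\ell B/\gamma^2. \tag{16}$$

By (15) and Jensen's inequality, $\mathbb EZ_\gamma\le\ln(2|\mathcal J_\gamma|)\le2\ell/\gamma^2$. By (13),
$$B\le2\nu^2m+2\nu^2\max_{|T|=m}\|G_T\|^2.$$
Fact (G1) and a union bound over at most $p^m$ sets give $\mathbb EB\lesssim\nu^2(n+m\ell)\lesssim\ell$. The left side of (16) therefore has expectation $O(\ell^2/\gamma^2)$.

Finally, let $\gamma_i=2^i\ell/\sqrt m$ for $i\ge0$. Every $t\in[0,1]$ satisfies
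$$t\le3\gamma_0+\sum_{i:\gamma_i\le1}3\gamma_i\,\mathbf 1\{t>3\gamma_i\}.$$
Also $\mathbb E\,q([p]\setminus A)\le m$ by (5) and (6). Hence the left side of (14) is $O(\gamma_0m+\ell^2/\gamma_0)=O(\ell\sqrt m)$, as claimed.

**Size of the offset.** We now assume $p\ge2n$ or $p\le n/2$. We may also assume $m\ge2$, since (3) implies (4) when $m=1$. We show that for an absolute constant $K\ge1$, the offset $\kappa^{-j}$ of the path without $j$ satisfies
$$\Pr\big[\nu\|\kappa^{-j}\|>K\big]\le2e^{-(p-1)/2}. \tag{17}$$

Consider any $a\times b$ matrix $W=\bar W+\nu G'$, with $G'$ standard Gaussian and $a\ge3b/2$. We claim that its least singular value exceeds $c\nu\sqrt a$ with probability at least $1-2e^{-a/2}$, for a small absolute constant $c\le1$.

By (G1), $\|G'\|\le3\sqrt a$ except with probability $e^{-a/2}$. Suppose this holds and a unit vector $u$ has $\|Wu\|\le c\nu\sqrt a$. Then $u$ lies in
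$$U=\{u:\|u\|=1,\ \|\bar Wu\|\le4\nu\sqrt a\}.$$
In the norm $\max\{\|u\|,\|\bar Wu\|/(4\nu\sqrt a)\}$, the set $U$ lies in the unit ball, so it contains a $c$-net of size at most $(3/c)^b$. The net point $u'$ nearest to $u$ has $\|Wu'\|\le8c\nu\sqrt a$. For a fixed unit vector $u'$ this has probability at most $(14c)^a$, by multiplying the volume of the ball by the maximal Gaussian density. For small $c$ we have $(3/c)^{2a/3}(14c)^a\le e^{-a}$, which proves the claim.

If $p\ge2n$, let $W$ be the transpose of the design without $j$, so $a=p-1$. As $\|W\theta^{-j}\|\le\sqrt a$, we get $\|\kappa^{-j}\|\le\|\theta^{-j}\|\le1/(c\nu)$.

If $p\le n/2$, let $W$ be the design without $j$, so $a=n$. The vector $\kappa^{-j}$ lies in the span of the selected columns and has inner product $\pm1$ with each of them. Hence $\|\kappa^{-j}\|\le\sqrt p/(c\nu\sqrt n)$. In both cases (17) holds with $K=1/c$.

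**Sharp rate.** For any path, define
$$v=\begin{cases}\dot\theta/\|\theta\|&\text{if }\nu\|\theta\|\le1,\\ \nu\kappa/K&\text{if }\nu\|\theta\|>1\text{ and }\nu\|\kappa\|\le K,\\ 0&\text{otherwise.}\end{cases}$$
This vector satisfies (13), by (2) and because $|x_i^\top\kappa|=1$ on $A$. Let $v^{-j}$ be its counterpart for the path without $j$.

Suppose $\nu\|\kappa^{-j}\|\le K$ and $|z_\pm|\le L$. We use (9) if $\eta\ge1$ and (10) if $\eta<1$. In both cases the second inequality in (11) gives
$$r_j^\pm\le10KL\;q_j(\theta^{-j})\big(1-q_j(\theta^{-j})\big)\left(\frac{|\bar x_j^\top v^{-j}|}{\nu}+2L\right).$$
The factor $1-q_j(\theta^{-j})$ is the conditional probability that $j\notin A$. On that event the paths with and without $j$ almost surely agree near $\tau$, so $\theta^{-j}=\theta$ and $v^{-j}=v$. Consequently,
$$\sum_j\mathbb E\Big[q_j(\theta^{-j})\big(1-q_j(\theta^{-j})\big)\,|\bar x_j^\top v^{-j}|\Big]=\mathbb E\sum_{j\notin A}q_j(\theta)\,|\bar x_j^\top v|,$$
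which is the quantity bounded in (14). The events in (17) contribute $O(pe^{-(p-1)/2}/\nu)=O(1/\nu)$ in total. Using (6) and $m\le\sqrt m/\nu$, we conclude that for every $\tau$
$$\sum_j\mathbb E\,r_j\lesssim\frac{L\ell\sqrt m}{\nu}+L^2m+\frac1\nu\lesssim\frac{\Lambda^{3/2}\sqrt m}{\nu}. \tag{18}$$

**The start of the path.** From here on $n$ and $p$ are arbitrary. Let $s\le1/(2p)$. Since $\|\theta^{-j}\|\le s$, we have $z_\pm\ge1/(2\nu s)\ge1/\nu\ge1$. Then (9) gives
$$r_j^\pm\le3z_\pm\varphi(z_\pm)\le1/z_\pm\le2s.$$
The range $\tau\le-\ln(2p)$ thus contributes at most $2$ to (8).

**The end of the path.** We show that the range $\tau\ge9\Lambda$ contributes $O(m)$. Let $W$ be the design without column $j$. We call its solution *settled* in the following two cases.

- If $p>n$, it is settled when its support has size $n$. Then $\dot\theta^{-j}=0$ and $r_j=0$.
- If $p\le n$, it is settled when it has the signs of the least squares solution. This happens on a single interval, where $\theta^{-j}$ is affine in $s$. There are almost surely at most two crossings on it.

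Settled solutions therefore contribute at most $2m$ to (8). It remains to show that unsettled solutions are rare.

Let $R$ be the largest norm of a vector $\theta$ in the column span of $W$ with $\|W^\top\theta\|_\infty\le1$. The first $\min(n,p-1)$ columns $w_i$ almost surely form a basis of this span. If $w_i^*$ is the dual basis, then $R\le\sum_i\|w_i^*\|$. The number $1/\|w_i^*\|$ is the distance from $w_i$ to the span of the other basis vectors, and it is below $\delta$ with probability at most $\delta/\nu$. Hence
$$\Pr[R>R_0]\le n^2/(\nu R_0). \tag{19}$$

Now fix $W$ and $s$, and replace $y$ by a uniformly random $y'\in y+[-\alpha,\alpha]^n$. We claim that
$$\Pr_{y'}[\text{unsettled}]\le n^{3/2}R/(s\alpha). \tag{20}$$

If $p>n$, the map $y'\mapsto\theta$ is Lipschitz and bounded in norm by $R$. Its Jacobian is $s(I-P_A)$ almost everywhere, as in the degrees-of-freedom formula [21]. Integrating $\partial\theta_i/\partial y_i'$ along coordinate $i$ and summing over $i$ gives $s\,\mathbb E(n-|A|)\le nR/\alpha$, which implies (20).

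If $p\le n$, the least squares coefficients are $w_i^{*\top}y'$ and the Lasso coefficients are $w_i^{*\top}(y'-\theta/s)$. Their signs can differ only if $|w_i^{*\top}y'|\le\|w_i^*\|R/s$. Every unit vector has a coordinate of magnitude at least $1/\sqrt n$, so this has probability at most $\sqrt nR/(s\alpha)$. A union bound over $i$ gives (20).

To return to the fixed response, we rotate the design. Assume $\alpha\sqrt n\le1/2$, and let $O$ be the planar rotation with $Oy'=\|y'\|y$. It satisfies $\|O-I\|\le2\alpha\sqrt n$. The problem $(W,y')$ at $s$ has the same solution $\mu$ as $(OW,y)$ at $s\|y'\|$. By (G3), for each $y'$ the laws of $OW$ and $W$ are within total variation distance $\alpha\sqrt{np}/\nu$.

Let $U_t(W)\in[0,1]$ be the measure of the unsettled $\tau\in[t,t+1]$ for $(W,y)$. Since $|\ln\|y'\||<1$, the value $U_t(OW)$ is at most the measure of the unsettled $\tau\in[t-1,t+2]$ for $(W,y')$. With (19) and (20),
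$$\mathbb E\,U_t(W)\le\frac{\alpha\sqrt{np}}\nu+\frac{n^2}{\nu R_0}+\frac{3n^{3/2}R_0}{\alpha e^{t-1}}.$$
For $t\ge9\Lambda$ we may choose $\alpha=1/R_0=e^{-t/3}$, which gives $\mathbb E\,U_t(W)\lesssim n^2p\,e^{-t/3}/\nu$. We multiply by $r_j\lesssim1/\nu$ and sum over $j$ and over $t=9\Lambda,9\Lambda+1,\dots$. The result is $O(n^2p^2\nu^{-2}e^{-3\Lambda})=O(1)$.

**The whole path.** The remaining interval $[-\ln(2p),9\Lambda]$ has length at most $10\Lambda$. Integrating (12) over it proves (3), and integrating (18) proves (4). ∎

**Time complexity.** The homotopy method uses $O(np)$ arithmetic operations per segment [6, 15]. For $p\ge2n$ it therefore computes the entire exact path in $\tilde O(n^2p/\sigma)$ expected operations. This is $\tilde O(1/\sigma)$ times the cost of one least squares fit by QR factorization.

## 4 A Matching Lower Bound

In this section we construct a design whose long path survives the perturbation.

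**Theorem 2.** *Let $2^{-m/2}\sqrt{n/m}\le\sigma\le\sqrt{m/n}$. There are $\bar X$ and $y$ such that, with probability at least $1/2$,*
$$S\gtrsim\Lambda^{-6}\,\frac{\sqrt{mn}}\sigma.$$

For $p\ge n$, the condition reads $2^{-n/2}\le\sigma\le1$. We set $\rho=\nu\sqrt m$. The assumptions become $\rho\ge2^{-m/2}$ and $\sigma^2\le\rho$, and the goal becomes $S\gtrsim m/(\rho\Lambda^6)$.

**One feature at a time.** Almost surely, no two features enter or leave at the same breakpoint. If $j$ and $k$ did, both coefficients would vanish there, and (5) would give
$$|x_j^\top\theta^{-\{j,k\}}|=|x_k^\top\theta^{-\{j,k\}}|=1.$$
The equation for $j$ almost surely holds at finitely many values of $s$. These do not depend on $x_k$, so the equation for $k$ almost surely holds at none of them.

Moreover, the last segment has $|A|=m$. Otherwise some $j\notin A$ would almost surely have $x_j^\top(I-P_A)y\ne0$, and its constraint would fail for large $s$. The first segment has empty support, so for every $\bar X$ and $y$,
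$$S\ge m+1\quad\text{almost surely.} \tag{21}$$

**A folding block.** Fix a depth $d\ge1$ and define
$$a_i=\frac{2^{-i}}{12d}\quad(0\le i\le d),\qquad f_i=2^{-i}\,\frac{d+1-i}{d}\quad(1\le i\le d).$$
Note that $f_i\le2^{-i}$ and $f_i-\sum_{l>i}f_l\ge2^{-i}/d=12a_i$.

Let $e_*,e_0,\dots,e_d$ be the standard basis of $\mathbb R^{d+2}$. Put $\tilde e_0=e_0-e_*$, and $\tilde e_i=e_i$ for $i\ge1$. The block has the $2d+1$ columns
$$c_*=e_*,\qquad c_{i,\pm}=(1-a_i)e_*\pm\tilde e_{i-1}-e_i\quad(1\le i\le d),$$
each of norm at most $3$. Its response is $y^\circ=44e_*+2e_0-\sum_if_ie_i$.

For every $\epsilon\in\{\pm1\}^d$ we find a value $s_\epsilon\in[\frac14,2]$ and a solution of (1) with three properties:

1. Its support is $\{c_*,c_{1,\epsilon_1},\dots,c_{d,\epsilon_d}\}$, all these coefficients are at least $a_d$, and $\|\mu\|\lesssim1$.
2. Every other column $c$ has $|c^\top\theta|\le1-2a_d$.
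3. The matrix of selected columns has least singular value $\Omega(d^{-3/2})$.

Set $z_d=0$ and $z_{i-1}=\epsilon_i(a_i+z_i)$. By downward induction, $|z_i|\le a_i-a_d$ and $\epsilon_iz_{i-1}\ge a_d$. Take
$$\theta=e_*+(1+z_0)e_0+\sum_{i\ge1}z_ie_i.$$
Then $c_*^\top\theta=c_{i,\epsilon_i}^\top\theta=1$ and $c_{i,-\epsilon_i}^\top\theta=1-2|z_{i-1}|\in[0,1-2a_d]$. This is property 2.

With $\mu_{d+1}=0$, the coordinates of the equation $sy^\circ-\theta=\mu_*c_*+\sum_i\mu_ic_{i,\epsilon_i}$ read
$$\mu_i=sf_i+z_i+\epsilon_{i+1}\mu_{i+1},\qquad 2s-1-z_0=\epsilon_1\mu_1,\qquad \mu_*=44s-1-\sum_i(1-a_i)\mu_i+\epsilon_1\mu_1.$$
The recursion gives $\epsilon_1\mu_1=sD_1+D_2$, where $D_1$ is a signed sum of the $f_i$ and $D_2$ is a signed sum of $z_1,\dots,z_d$. Thus $|D_1|\le1$ and $|z_0+D_2|\le2a_0\le\frac16$. The second equation is solved by
$$s_\epsilon=\frac{1+z_0+D_2}{2-D_1}\in\Big[\frac14,2\Big].$$
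At this value,
$$\mu_i\ge\frac14\Big(f_i-\sum_{l>i}f_l\Big)-\sum_{l\ge i}|z_l|\ge3a_i-2a_i=a_i,\qquad \mu_i\le\sum_{l\ge i}(2f_l+a_l)\le6\cdot2^{-i}.$$
It follows that $1\le\mu_*\le91$, which completes property 1.

For property 3, suppose the selected columns with coefficients $\xi$ sum to a vector $b$. Then $\xi_i=-b_i+\epsilon_{i+1}\xi_{i+1}$, so $|\xi_i|\le\|b\|_1$ for $i\ge1$. The $e_*$ coordinate gives $|\xi_*|\le(d+2)\|b\|_1$. Hence $\|\xi\|\lesssim d^{3/2}\|b\|$.

**Data set construction.** Let $d$ be the largest integer with
$$2^d\le\frac1{C_0\,\rho\,\Lambda^5},$$
where $C_0$ is a large absolute constant. If $d<1$, the theorem follows from (21). Otherwise $d\le2\Lambda$, and $\rho\ge2^{-m/2}$ implies $2d+1\le m$.

We place $N=\lfloor m/(2d+1)\rfloor$ copies of the block on the diagonal of a matrix and concatenate their responses. We pad with zeros to $n$ rows and $p$ columns. Strictly, $\bar X$ is one third of this matrix. By scale invariance we instead keep the matrix as it is and add the noise $3\nu G$.

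We first ignore the zero columns. Let $X_0$ consist of the remaining $N(2d+1)\le m$ columns, and let $\Delta$ be their noise. Both $X_0$ and $y$ vanish outside the first $m$ rows. Let $\Delta_1$ denote those rows of $\Delta$. By (G1) and Markov's inequality, the event
$$\mathcal G=\{\|\Delta\|\le120\sigma,\ \|\Delta_1\|\le120\rho\}$$
has probability at least $0.9$.

**Stability of the solutions.** Fix $\epsilon$, let $s=s_\epsilon$, and let $A$ be the union of the corresponding supports over all blocks. With $X=X_0+\Delta$, $\Gamma=X^\top X$ and $h=sX^\top y$, define the candidate coefficients and correlations
$$\mu=\Gamma_{AA}^{-1}(h_A-\mathbf 1),\qquad g=h-\Gamma_{\cdot A}\,\mu,\qquad \Psi(\Delta)=(\mu,g).$$
By construction $g_A=\mathbf 1$. Suppose that every coordinate of $\Psi(\Delta)-\Psi(0)$ is smaller than $a_d$ in magnitude. Properties 1 and 2 then show that (1) holds with support exactly $A$. We prove that this is likely.

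On $\mathcal G$ we have $\|X\|\lesssim\sqrt d$ and
$$\|\Gamma-X_0^\top X_0\|\lesssim\sqrt d\,\rho+\sigma^2\lesssim\sqrt d\,\rho,\qquad\|h-sX_0^\top y\|\lesssim\rho\sqrt N. \tag{22}$$
For large $C_0$, the quantity $d^{7/2}\rho$ is as small as we wish. Property 3 then gives $\|\Gamma_{AA}^{-1}\|\lesssim d^3$ and $\|\Gamma_{\cdot A}\Gamma_{AA}^{-1}\|\le\|X\|\,\|X_A\Gamma_{AA}^{-1}\|\lesssim d^2$ on $\mathcal G$.

For two noise matrices $\Delta,\Delta'\in\mathcal G$, let $b=(h'-h)-(\Gamma'-\Gamma)_{\cdot A}\,\mu$. Direct substitution gives
$$\mu'-\mu=(\Gamma'_{AA})^{-1}b_A,\qquad g'-g=b-\Gamma'_{\cdot A}(\Gamma'_{AA})^{-1}b_A,$$
so $\|\Psi(\Delta')-\Psi(\Delta)\|\lesssim d^3\|b\|$. We first compare with zero noise, where $\|\mu\|\lesssim\sqrt N$. By (22),
$$\|\Psi(\Delta)-\Psi(0)\|\lesssim d^{7/2}\rho\sqrt N\quad\text{on }\mathcal G. \tag{23}$$
In particular, $\|\mu\|\lesssim\sqrt N$ throughout $\mathcal G$. For a general pair we therefore have $\|b\|\lesssim\sqrt{dN}\,\|\Delta'-\Delta\|$. Thus $\Psi$ is $O(d^{7/2}\sqrt N)$-Lipschitz on $\mathcal G$.

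Let $\psi$ be one coordinate of $\Psi(\Delta)-\Psi(0)$. Permuting the blocks preserves $X_0$, $y$, $\mathcal G$ and the law of $\Delta$. Hence $\psi$ has $N$ identically distributed copies among the coordinates, and (23) gives $\mathbb E[\psi^2\mathbf 1_{\mathcal G}]\lesssim d^7\rho^2$.

Extend $\psi$ from $\mathcal G$ to all matrices with the same Lipschitz constant in the Frobenius norm. By Markov's inequality and $\Pr[\mathcal G]\ge0.9$, its median is $O(d^{7/2}\rho)$ in magnitude. As a function of the standard Gaussian entries, its Lipschitz constant is $O(d^{7/2}\nu\sqrt N)=O(d^{7/2}\rho)$.

We now apply (G2) and a union bound over all coordinates and all $\epsilon$, which gives $e^{O(\Lambda)}$ cases. With probability at least $0.8$, all of them satisfy
$$|\psi|\lesssim d^{7/2}\rho\sqrt\Lambda.$$
For large $C_0$, this bound is smaller than $a_d=2^{-d}/(12d)$.

**Counting segments.** We restore the zero columns. Their noise is independent of the $2^d$ dual solutions just found, each of which has norm at most $2\|y\|\lesssim\sqrt N$. Their inner products with these solutions are therefore centered Gaussians of standard deviation $O(\rho)$. With conditional probability at least $0.9$, all of them are $O(\rho\sqrt\Lambda)$ in magnitude, which is less than $1$. By (5), these columns are then not selected at any $s_\epsilon$.

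With probability at least $1/2$, the perturbed path thus visits all $2^d$ prescribed supports. Any two of them differ in each of the $N$ blocks, and features change one at a time. Therefore
$$S\ge N(2^d-1)\gtrsim\frac md\cdot\frac1{\rho\Lambda^5}\gtrsim\frac m{\rho\Lambda^6}.\qquad∎$$

## 5 Related Work

Exponential regularization paths were constructed by Gärtner, Jaggi and Maria [7] for the SVM and by Mairal and Yu [14] for the Lasso. The closest work to ours is that of Li and Singer [12]. In their regime $n\ge p$, bound (3) and Markov's inequality replace $O(n^{1.1}(p/\delta\sigma)^6)$ by $\tilde O(p\sqrt n/\delta\sigma)$. Sharma [17] recently gave an expected polynomial bound under Gaussian perturbations as a tool for tuning $\lambda$. We have not compared its exponents with ours. We know of no earlier smoothed bound for the Lasso path that is polylogarithmic in $p$ or that has a matching lower bound.

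The correspondence between selected features and support vectors is developed by Jaggi [10] for the Lasso and by Zhou et al. [24] for the Elastic Net. We need only its elementary form (5). Under this correspondence, (6) is the classical leave-one-out bound for SVMs [22], or the sampling lemma of [8]. Inequality (15) is a sample compression argument [13], and the perceptron cover is due to Zhang [23]. Conditioning on all but one random input is also a standard technique in smoothed analysis [3].

For the simplex method, smoothed bounds with logarithmic dependence on the number of constraints are known [2, 9]. These concern the vertex paths of linear programs, whereas the dual Lasso path passes through faces of every dimension. Our folding block is a relative of the Klee–Minty cube [11] and of the construction of Ben-Tal and Nemirovski [4]. Huiberts, Lee and Zhang [9] used a construction of the latter kind to obtain a smoothed lower bound of order roughly $\sigma^{-1/2}$ for shadows of polytopes.

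## 6 Discussion

Theorems 1 and 2 give three conclusions: 1. for $p\ge2n$ and $2^{-n/2}\le\sigma\le1$, the smoothed complexity of the Lasso path is $\tilde\Theta(n/\sigma)$; 2. for $p\le n/2$ it is $\tilde\Theta(\sqrt{np}/\sigma)$ in the noise range of Theorem 2; 3. for a purely Gaussian design of any shape and any fixed nonzero response, (3) with $M=0$ and (21) give $m+1\le\mathbb ES\lesssim m\,(1+\ln np)^2$, in agreement with the behavior observed in practice.

Two cases remain open. For nearly square designs, $n/2<p<2n$, our bounds agree in their dependence on $\sigma$ but differ by a factor of about $\sqrt m$, because we use the aspect ratio to prove (17). Our model also requires the response to be independent of the perturbation, so it does not cover a response generated from the perturbed design.
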